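# Learning Adversarial MDPs with Arbitrary Transition Classes: Polynomial Equivalence to Fixed Losses, and Three Separations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov decision processes (MDPs) whose unknown transition kernel lies in an arbitrary class and whose adversarial losses are revealed after each episode. Existing general guarantees pay for the size of a model, value or policy class. We prove that no such payment is needed against an oblivious adversary with unrestricted losses: a class is polynomially learnable in this setting if and only if it is polynomially learnable for every fixed, known loss. Our algorithm, PEBL, turns any fixed-loss learner with regret $C\sqrt K$ into an adversarial learner with regret $\widetilde O(C^{1/4}H^{3/2}K^{7/8})$, where $K$ is the number of episodes and $H$ is the horizon. The reduction does not depend on the number of states or on any feature dimension. We also prove three separations, each for a class with $\widetilde O(H\sqrt K)$ fixed-loss regret. An oblivious adversary can force regret $\Omega(K^{2/3})$. An adaptive adversary can force linear regret for $2^{\Omega(H)}$ episodes. So can an oblivious adversary, if the losses in both problems are restricted to a suitable convex set.

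## 1 Introduction

Much of the theory of reinforcement learning (RL) asks which classes of MDPs can be learned with a number of episodes that does not grow with the state space. For a fixed loss function, many such classes are known (Jiang et al., 2017; Du et al., 2021; Uehara et al., 2022). In the adversarial model of Even-Dar et al. (2009), the transitions stay fixed while the loss changes between episodes. Results in this model have mostly been obtained one class at a time, by redesigning a fixed-loss algorithm.

A general characterization was asked for by Foster et al. (2022) and taken up by Liu et al. (2025a). The latter bound the adversarial regret by the decision-estimation coefficient (DEC) of the stochastic problem together with $\ln M$, where $M$ is the number of candidate kernels. However, $\ln M$ can grow with the state space even for easy classes, such as linear MDPs. The model-free theory of Liu et al. (2025b) avoids $\ln M$, but assumes linear losses with known features. Its authors note that it misses some learnable classes, and that the earlier framework has the same limitation under full information. This leaves the following question:

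*If a class of MDPs can be learned for every fixed loss, can it be learned under adversarial losses, whatever its size and structure?*

We show that the answer is yes for oblivious adversaries with unrestricted losses, and no if either qualification is dropped.

A related approach is the algorithm POLO of Zhao et al. (2023) for low-rank MDPs. POLO spends a fraction of the episodes on the exploration that a sample-complexity algorithm needs, and freezes its learned model for an epoch. Its analysis then requires optimism only at the initial state. The last feature matters most here, since a guarantee at the initial state is all that a black-box learner offers.

Our algorithm, **P**erturbed **E**poch-based **B**lack-box **L**earning (PEBL), has a similar structure. It has no model to freeze, so it freezes the objective: in each epoch, the black box receives one randomly perturbed cumulative loss. The perturbation makes every policy that is nearly optimal at the initial state behave, on average, like the exact optimizer.

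Our lower bounds show that the equivalence cannot preserve the $\sqrt K$ rate. They also show that it fails exponentially for adaptive adversaries and for general convex loss sets, both of which are allowed by Liu et al. (2025a). Table 1 compares the results.

**Table 1.** Regret with unknown transitions and adversarial losses. Only the dependence on $K$ is shown. The three lower bounds hold for particular classes with $\widetilde O(H\sqrt K)$ fixed-loss regret.

| Result | Transitions | Losses | Pays for the size of | Regret |
|---|---|---|---|---|
| Zhao et al. (2023) | Low-rank | Arbitrary | Model class | $K^{5/6}$ |
| Liu et al. (2024) | Low-rank | Arbitrary | Model class | $K^{2/3}$ |
| Liu et al. (2025a) | Small DEC | Convex set | Model class | $\sqrt K$ |
| Liu et al. (2025b) | Bilinear or coverable | Linear, known features | Value and policy classes | Sublinear |
| Corollary 4.1 | Any class with $\sqrt K$ fixed-loss regret | Arbitrary, oblivious | None | $K^{7/8}$ |
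| Theorem 4.2 | | Arbitrary, oblivious | | $\Omega(K^{2/3})$ |
| Theorem 4.3(a) | | Arbitrary, adaptive | | $\Omega(K)$ up to $K=2^{\Omega(H)}$ |
| Theorem 4.3(b) | | Convex set, oblivious | | $\Omega(K)$ up to $K=2^{\Omega(H)}$ |

### 1.1 Additional Related Works

**Adversarial RL with Function Approximation.** Liu et al. (2024) improve on POLO by first learning a model through reward-free exploration. That route is closed in our generality (Remark 4.2). For a finite kernel class and a convex loss set, the full-information bound of Liu et al. (2025a) is $O(H\sqrt{K\ln A})+\eta^{-1}\ln M+K\,\mathrm{dec}_\eta$ for any $\eta>0$, where $A$ is the number of actions. It is stronger than our upper bound when $\ln M$ and the DEC are small.

**Perturbed Leaders and Oracles.** Exponential perturbations and the be-the-leader argument come from Kalai and Vempala (2005). They were applied to tabular MDPs by Neu et al. (2012), Wang and Dong (2020) and Dai et al. (2022). Our stability lemma follows the trajectory-wise approach of the last two works. The view of perturbation as smoothing is due to Abernethy et al. (2014), and Suggala and Netrapalli (2020) allow inexact oracles in finite dimension.

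Hazan and Koren (2016) show that an oracle for the best expert does not make online learning computationally easy. Theorem 4.3(b) turns their nested-experts construction into a statistical lower bound. The adversary in Theorem 4.3(a) punishes past choices, a device familiar from lower bounds for switching. Our constructions also use the classical one-time pad.

## 2 Preliminaries

**Episodic MDPs.** The state space $\mathcal S$ is finite but arbitrarily large. It is partitioned into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. The action set $\mathcal A$ has size $A\ge2$. A kernel $P$ maps each pair in $\mathcal S_h\times\mathcal A$ to a distribution on $\mathcal S_{h+1}$. The true kernel is an unknown member of a known class $\mathcal P$, which may be infinite.

Policies may be randomized and history-dependent. For any $c:\mathcal S\times\mathcal A\to\mathbb R$, define
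$$V^\pi(c)=\mathbb E^{\pi,P}\Big[\sum_{h=1}^H c(s_h,a_h)\Big],\qquad \Delta(\pi;c)=V^\pi(c)-\min_{\pi'}V^{\pi'}(c).$$
A *loss* is such a function with values in $[0,1]$.

**Fixed-loss Learners.** We make one assumption on $\mathcal P$, namely that it has a learner of the following kind.

**Definition 2.1.** An *$(L,n,\varepsilon)$-learner* receives a loss $c$ and then plays policies $\pi_1,\dots,\pi_L$ for $L$ episodes. For every $P\in\mathcal P$ and every loss $c$, it satisfies
$$\mathbb E\sum_{j=n+1}^{L}\Delta(\pi_j;c)\le\varepsilon L .$$

An algorithm with expected regret $C\sqrt L$ is an $(L,0,C/\sqrt L)$-learner. A *PAC algorithm* uses $n(\varepsilon)$ episodes and outputs $\hat\pi$ with $\mathbb E\,\Delta(\hat\pi;c)\le\varepsilon$. By playing $\hat\pi$ afterwards, it becomes an $(L,n(\varepsilon),\varepsilon)$-learner for every $L\ge n(\varepsilon)$.

**Interaction Protocol.** In episode $k\le K$, the learner picks a policy $\pi_k$, observes its trajectory, and then observes the whole loss $\ell_k$. An *oblivious* adversary fixes all losses in advance and may know $P$. An *adaptive* adversary may also use the trajectories of earlier episodes. The regret is
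$$\mathcal R_K=\max_{\pi^\star}\ \mathbb E\sum_{k=1}^K\big(V^{\pi_k}(\ell_k)-V^{\pi^\star}(\ell_k)\big).$$
We write $\Lambda=H\ln(2A)+\ln K$ and $G=H^3\Lambda$.

## 3 Algorithm

PEBL is stated in Algorithm 1. Section 3.1 describes its use of the black box, and Section 3.2 explains the perturbation.

> **Algorithm 1: PEBL**
>
> **Input:** an $(L,n,\varepsilon)$-learner, the number of episodes $K$, and a scale $b>0$.
>
> 1. For every $(s,a)$, draw an independent exponential variable $z(s,a)$ with mean $b$. Set $\bar z=\min\{z,K\}$.
> 2. For each epoch $i=1,\dots,\lceil K/L\rceil$:
>    - Let $F_i$ be the sum of the losses of all earlier epochs.
>    - Restart the fixed-loss learner on the loss $c_i=(F_i+K-\bar z)/(2K)$.
>    - For $L$ episodes, or until episode $K$, play its policies and return the trajectories to it. Store the revealed losses.

### 3.1 Exploration and Exploitation in Epochs

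The first $n$ episodes of an epoch are *exploratory*, and nothing is assumed about them. Their fraction $n/L$ plays the role of the mixing coefficient of POLO. In the other episodes, the black box nearly minimizes the frozen loss $c_i$, which takes values in $[0,1]$.

If the black box reads its loss through point evaluations, each $z(s,a)$ can be drawn when first needed. One evaluation of $c_i$ costs at most $K$ evaluations of stored losses. The reduction therefore preserves polynomial running time.

### 3.2 Policy Optimization with a Fixed Perturbed Loss

State-wise mirror descent needs value estimates at the states that the comparator visits. POLO reads them from its learned model. A black box supplies no estimates, and it may behave arbitrarily at states that its own policy avoids.

We compare its policies with exact optimizers instead. For $F:\mathcal S\times\mathcal A\to\mathbb R$, let $\pi[F]$ be the deterministic Markov policy obtained by backward induction for $F-z$ in the true MDP. Ties have probability zero. For an episode $k$ in epoch $i$, define
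$$\pi_k^-=\pi[F_i-L\ell_k],\qquad \pi_k^+=\pi[F_{i+1}].$$
These policies appear only in the analysis. The policy $\pi_k^+$ knows the losses of the current epoch, so it has small regret. The policy $\pi_k^-$ is rewarded for incurring $\ell_k$, so a near-minimizer of $F_i-z$ cannot incur much more of $\ell_k$ than it does. The perturbation makes the two policies close in distribution.

## 4 Analysis

### 4.1 Regret Upper Bound

**Theorem 4.1.** Suppose that $\mathcal P$ has an $(L,n,\varepsilon)$-learner and that $GL\le K$. With $b=\sqrt{H^3KL/\Lambda}$, for every $P\in\mathcal P$ and every oblivious adversary, PEBL satisfies
$$\mathcal R_K\le 4\sqrt{GKL}+\lceil K/L\rceil\,(2K\varepsilon+Hn+1).$$

**Corollary 4.1.** The following hold against oblivious adversaries.

(a) Suppose that fixed-loss regret $C\sqrt L$ is achievable for every $L\le K$, where $C\ge1$. If $K\ge C^2G^3$, then $\mathcal R_K=O(C^{1/4}G^{3/8}K^{7/8})$.

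(b) Suppose that $\mathcal P$ has a PAC algorithm, and let $U=2K\varepsilon+Hn(\varepsilon)+1$. If $GU\le K$, then $\mathcal R_K\le8(GK^2U)^{1/3}$. For $n(\varepsilon)=O(C/\varepsilon^2)$ and $\varepsilon=(HC/K)^{1/3}$, this is $O(G^{1/3}(HC)^{1/9}K^{8/9})$.

(c) Consider classes indexed by $d$, with $H$ and $\ln A$ polynomial in $d$. They have PAC algorithms with $n(\varepsilon)=\mathrm{poly}(d,1/\varepsilon)$ if and only if, for every $\alpha\in(0,1)$, regret $\alpha K$ is achievable for some $K=\mathrm{poly}(d,1/\alpha)$.

**Remark 4.1.** Part (c) covers every class that is polynomially learnable in this setting. One example is the class of low-rank MDPs whose unknown feature map lies in a set $\Phi$. For any known loss $c$, the optimal action values have the form $c+\phi^\top w$. Value-based PAC algorithms therefore apply at a cost logarithmic in $|\Phi|$ (Jiang et al., 2017; Du et al., 2021). PEBL then needs neither loss features nor a class of next-state distributions.

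### 4.2 Proof of Regret Upper Bound

Let $X$ be the set of exploratory episodes, and abbreviate $V_k^\pi=V^\pi(\ell_k)$. For any comparator $\pi^\star$,
$$\sum_k(V_k^{\pi_k}-V_k^{\pi^\star})=\underbrace{\sum_{k\in X}(V_k^{\pi_k}-V_k^{\pi_k^+})}_{\text{Exploration}}+\underbrace{\sum_{k\notin X}(V_k^{\pi_k}-V_k^{\pi_k^-})}_{\text{Optimization}}+\underbrace{\sum_{k\notin X}(V_k^{\pi_k^-}-V_k^{\pi_k^+})}_{\text{Stability}}+\underbrace{\sum_{k}(V_k^{\pi_k^+}-V_k^{\pi^\star})}_{\text{Penalty}}.$$
The exploration term is at most $Hn\lceil K/L\rceil$.

**Bounding the Optimization Term.** This is the only step that uses the guarantee of the black box.

**Lemma 4.1 (Optimization).** If $b\le K/\Lambda$, the expected optimization term is at most $\lceil K/L\rceil(2K\varepsilon+1)$.

**Bounding the Stability Term.** Keeping one trajectory optimal requires moving only $H$ coordinates of $z$. This is why the number of states does not appear.

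**Lemma 4.2 (Stability).** The expected stability term is at most $2H^3KL/b$.

**Bounding the Penalty Term.** A policy can seek out large perturbations only through its $H$ actions.

**Lemma 4.3 (Penalty).** The expected penalty term is at most $2bH\ln(2A)\le2b\Lambda$.

The lemmas are proved in Appendix A. For the chosen $b$, the condition $GL\le K$ is equivalent to $b\le K/\Lambda$, and $2H^3KL/b+2b\Lambda=4\sqrt{GKL}$. Adding the four bounds proves Theorem 4.1.

The epoch length balances two costs. Long epochs react slowly to the adversary, while short epochs restart the black box often.

### 4.3 Regret Lower Bounds

Call $\mathcal P$ *easy* for a set $\mathcal L$ of losses if one algorithm, given any $c\in\mathcal L$, has expected regret $O(H\sqrt L+\sqrt{L\ln L})$ over $L$ episodes, for all $L$ and all $P\in\mathcal P$. The constant is absolute. Each lower bound below holds for every learner, for some kernel in the class and some adversary of the stated type. Throughout, $A=2$.

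**Theorem 4.2.** Let $p\in\{1,2\}$, $H\ge5$, $m=2^{H-4}$ and $K=m^{p+2}$. There is a class on which an oblivious adversary forces
$$\mathcal R_K\ge\tfrac14K^{(p+1)/(p+2)}.$$
For $p=1$, the class is easy for all losses. For $p=2$, it has a PAC algorithm with $n(\varepsilon)=\widetilde O(H/\varepsilon^2)$.

*Proof Sketch.* The MDP contains $m$ tasks, and learning the solution of each is costly. A loss for which task $i$ matters also decrypts free hints that solve tasks $1,\dots,i-1$. A fixed-loss learner therefore pays only for the last task that matters. The adversary presents the tasks in increasing order, so the learner pays for all of them. The full proof is in Appendix B.2.

**Theorem 4.3.** Let $H\ge7$.

(a) There is a class that is easy for all losses, on which an adaptive adversary forces $\mathcal R_K\ge K/4$ for every $K\le2^{H-7}$.

(b) Let $\mathcal L$ be the convex set of losses that vanish outside layer $H-2$. There is a class that is easy for $\mathcal L$, on which an oblivious adversary with losses in $\mathcal L$ forces $\mathcal R_K\ge K/2$ for every $K\le2^{(H-7)/2}$.

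*Proof Sketch.* In both classes the learner chooses among exponentially many doors. In (a), hints reveal the value of every door, but the learner must visit a door to learn how to act behind it. The adversary penalizes every door already visited. In (b), each loss decrypts a door that is optimal for all losses so far and fails on the next one. The full proofs are in Appendices B.3 and B.4.

**Remark 4.2.** In Theorem 4.2, $H=O(\ln K)$. Hence no general reduction can turn regret $C\sqrt K$ into $\mathrm{poly}(C,H,A)K^\beta$ with $\beta<2/3$. Likewise, an $\varepsilon^{-2}$ sample complexity cannot give an exponent below $3/4$, although it gives $2/3$ for a fixed loss. The class of Theorem 4.3(a) also needs $2^{\Omega(H)}$ episodes of reward-free exploration (Appendix B.3). Learning a model before seeing the losses therefore cannot prove Corollary 4.1.

## 5 Conclusions

Under full information, oblivious adversarial losses and fixed losses define the same polynomially learnable classes of MDPs. The equivalence fails for adaptive adversaries and for general convex loss sets, and it cannot preserve the regret exponent.

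We have not determined the best exponent. It lies between $2/3$ and $7/8$ for classes with $\sqrt K$ fixed-loss regret, and between $3/4$ and $8/9$ for classes with $\varepsilon^{-2}$ sample complexity.

## Limitations

The black box must accept every bounded loss, including the perturbed ones. Theorem 4.3(b) shows that accepting only the adversary's losses is not enough. For familiar classes, specialized algorithms have better exponents than PEBL. Our hard classes are artificial and have very large state spaces. They limit general theorems and say nothing about, for example, low-rank MDPs.

## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- Y. Dai, H. Luo, L. Chen. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. NeurIPS, 2022.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang. Bilinear classes: A structural framework for provable generalization in RL. ICML, 2021.
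- E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. Mathematics of Operations Research, 2009.
- D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
- E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- H. Liu, Z. Mhammedi, C.-Y. Wei, J. Zimmert. Beating adversarial low-rank MDPs with unknown transition and bandit feedback. NeurIPS, 2024.
- H. Liu, C.-Y. Wei, J. Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025a.
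- H. Liu, C.-Y. Wei, J. Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025b.
- G. Neu, A. György, C. Szepesvári. The adversarial stochastic shortest path problem with unknown transition probabilities. AISTATS, 2012.
- A. Suggala, P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. ALT, 2020.
- M. Uehara, X. Zhang, W. Sun. Representation learning for online and offline RL in low-rank MDPs. ICLR, 2022.
- Y. Wang, K. Dong. Refined analysis of FPL for adversarial Markov decision processes. arXiv preprint, 2020.
- C. Zhao, R. Yang, B. Wang, X. Zhang, S. Li. Learning adversarial low-rank Markov decision processes with unknown transition and full-information feedback. NeurIPS, 2023.

# Appendix

## A Omitted Analysis of the Regret Upper Bound

The adversary is oblivious, so the functions $\ell_k$ and $F_i$ are deterministic throughout this section.

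### A.1 Bounding the Optimization Term

*Proof of Lemma 4.1.* Let $k$ lie in epoch $i$. The policy $\pi_k^-$ is optimal for $F_i-L\ell_k-z$, so
$$V^{\pi_k^-}(F_i-z)-LV_k^{\pi_k^-}\le V^{\pi_k}(F_i-z)-LV_k^{\pi_k}.$$
Rearranging gives
$$V_k^{\pi_k}-V_k^{\pi_k^-}\le\Delta(\pi_k;F_i-z)/L.\tag{1}$$

Let $T=\max_\pi V^\pi(z-\bar z)$. Since $z\ge\bar z$, and adding a constant to a loss does not change $\Delta$,
$$\Delta(\pi_k;F_i-z)\le\Delta(\pi_k;F_i-\bar z)+T=2K\Delta(\pi_k;c_i)+T.\tag{2}$$

Any policy visits a pair in layer $h$ with at most $A^h$ times the probability that the uniform policy does. Also, $\mathbb E(z-\bar z)(s,a)=be^{-K/b}$. Using $K/b\ge\Lambda\ge1$, we get
$$\mathbb ET\le\sum_{h=1}^HA^h\,be^{-K/b}\le(2A)^Hbe^{-\Lambda}=b/K\le1.$$

Given $z$, the loss $c_i$ is fixed. By Definition 2.1, the expected sum of $\Delta(\pi_k;c_i)$ over the non-exploratory episodes of epoch $i$ is at most $\varepsilon L$. This also holds for a shortened last epoch, since $\Delta\ge0$. By (1) and (2), each epoch contributes at most $2K\varepsilon+1$ in expectation. ∎

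### A.2 Bounding the Stability Term

**Lemma A.1.** Suppose that $0\le F'-F\le\beta$ pointwise. Fix a sequence $\tau=(s_h,a_h)_{h\le H}$ with $s_h\in\mathcal S_h$. Let $E_\tau(F)$ be the set of $z$ for which, at every $h$, the action $a_h$ uniquely minimizes the optimal action value of $F-z$ at $s_h$. Then
$$\mathbb P(E_\tau(F'))\ge e^{-\beta H^2/b}\,\mathbb P(E_\tau(F)).$$

*Proof.* We define a map $z\mapsto z'$ from the last layer to the first. Write $Q,W$ for the optimal action and state values of $F-z$, and $Q',W'$ for those of $F'-z'$. Values beyond layer $H$ are zero. In layer $h$, we change only the coordinate $(s_h,a_h)$, increasing it by
$$\delta_h=(F'-F)(s_h,a_h)+\sum_{s}P(s\mid s_h,a_h)\big(W'(s)-W(s)\big).$$
This quantity depends only on the coordinates of $z$ in later layers.

Suppose that $0\le W'-W\le\beta(H-h)$ on layer $h+1$. Then $0\le\delta_h\le\beta(H-h+1)$. On layer $h$, the difference $Q'-Q$ is zero at $(s_h,a_h)$ and lies in $[0,\beta(H-h+1)]$ elsewhere. Taking minima gives $0\le W'-W\le\beta(H-h+1)$ on layer $h$, which completes the induction.

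In particular, a unique minimizer $a_h$ of $Q(s_h,\cdot)$ is also the unique minimizer of $Q'(s_h,\cdot)$. So the map sends $E_\tau(F)$ into $E_\tau(F')$.

The map is a composition of $H$ shears, each translating one coordinate by a continuous function of others. It is therefore injective and preserves Lebesgue measure. It keeps all coordinates nonnegative, and it multiplies the exponential density by $\exp(-\sum_h\delta_h/b)\ge e^{-\beta H^2/b}$. Integrating over $E_\tau(F)$ proves the claim. ∎

*Proof of Lemma 4.2.* Let $P(\tau)$ be the product of the transition probabilities along $\tau$, and let $\ell_k(\tau)\ge0$ be the total loss of $\tau$. Then
$$\mathbb EV_k^{\pi[F]}=\sum_\tau P(\tau)\,\ell_k(\tau)\,\mathbb P(E_\tau(F)).$$
Apply Lemma A.1 with $F=F_i-L\ell_k$, $F'=F_{i+1}$ and $\beta=2L$. Since $e^{-x}\ge1-x$ and $V_k^\pi\le H$,
$$\mathbb EV_k^{\pi_k^+}\ge e^{-2LH^2/b}\,\mathbb EV_k^{\pi_k^-}\ge\mathbb EV_k^{\pi_k^-}-2LH^3/b.$$
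The set $X$ is deterministic, so summing over $k\notin X$ finishes the proof. ∎

### A.3 Bounding the Penalty Term

*Proof of Lemma 4.3.* Let $I=\lceil K/L\rceil$ and $y_i=\min_\pi V^\pi(F_i-z)$. The optimality of $\pi[F_{i+1}]$ gives
$$y_{i+1}\ge y_i+V^{\pi[F_{i+1}]}(F_{i+1}-F_i).$$
We have $F_1=0$ and $z\ge0$, so telescoping yields
$$\sum_kV_k^{\pi_k^+}\le y_{I+1}-y_1\le\sum_kV_k^{\pi^\star}+\max_\pi V^\pi(z).$$

The last maximum equals $Z(s_1)$, where
$$Z(s)=\max_a\Big[z(s,a)+\sum_{s'}P(s'\mid s,a)Z(s')\Big].$$
The variable $z(s,a)$ is independent of later layers, and $\mathbb Ee^{z(s,a)/(2b)}=2$. Bound the maximum of the exponentials by their sum and apply Jensen's inequality. For $s\in\mathcal S_h$, this gives
$$\mathbb Ee^{Z(s)/(2b)}\le2A\max_{s'\in\mathcal S_{h+1}}\mathbb Ee^{Z(s')/(2b)},$$
where the maximum is read as $1$ when $h=H$. Hence $\mathbb Ee^{Z(s_1)/(2b)}\le(2A)^H$, and $\mathbb EZ(s_1)\le2bH\ln(2A)$. ∎

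### A.4 Proof of Corollary 4.1

For (a), take $L=\lfloor K^{3/4}C^{1/2}G^{-1/4}\rfloor$, $n=0$ and $\varepsilon=C/\sqrt L$. The condition on $K$ gives $1\le L\le K/G$. Both terms of Theorem 4.1 are then $O(C^{1/4}G^{3/8}K^{7/8})$.

For (b), take $L=\lfloor(KU^2/G)^{1/3}\rfloor$. From $GU\le K$ we get $n(\varepsilon)<L\le K/G$. Each term of Theorem 4.1 is at most $4(GK^2U)^{1/3}$.

For (c), suppose first that a polynomial PAC algorithm exists. Take $\varepsilon=\alpha^3/(2048G)$, and choose $K$ so that $G(Hn(\varepsilon)+1)\le\alpha^3K/1024$. A polynomial $K$ suffices, because $G$ is logarithmic in $K$. Then $GU/K\le\alpha^3/512$, and (b) gives $\mathcal R_K\le\alpha K$. Conversely, run an adversarial learner on the constant sequence $\ell_k=c$ and output one of its $K$ policies uniformly at random. The expected gap is $\mathcal R_K/K$. ∎

## B Omitted Analysis of the Regret Lower Bounds

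### B.1 Ingredients of the Hard Instances

Actions are $\pm1$. Each lower bound is proved on average over a random kernel, and therefore holds for some kernel.

**Messages.** We specify only the first $H-2$ layers. For each state $s$ in layer $H-2$, we also specify the law of a *message* $\mathsf m$. This is a bit string of fixed length, and its law may depend on the kernel. Regardless of the actions, the last two transitions are
$$s\ \to\ (s,x)\ \to\ (s,x\oplus\mathsf m),$$
where $x$ is a uniform bit string and $\mathsf m$ is drawn independently of $x$. The learner recovers $\mathsf m$ from the two states.

Given $s$, each of the two strings is uniform under every kernel. For a loss $c$, greedy actions are optimal in the last three layers. The optimal loss-to-go $g(s)\in[0,3]$ from layer $H-2$ is therefore determined by $c$ alone. Our fixed-loss learners always act greedily in these layers.

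**Encryption.** A *key* is a vector $\kappa\in\{\pm1\}^\Xi$. For a sign $w$, let
$$\mathrm{Enc}_\kappa(w)=(\xi,\,w\kappa(\xi)),\qquad \mathrm{Dec}_\kappa(\xi,y)=y\kappa(\xi),$$
where the *position* $\xi$ is a fresh uniform element of $[\Xi]$. We may draw in advance the positions of all encryptions that could occur within the horizon of a lower bound. Their number does not depend on $\Xi$. For large $\Xi$, they are all distinct with probability as close to $1$ as desired.

**Phases.** Each fixed-loss learner computes $N_0$ statistics in $[0,4]$ from every message, where $\ln N_0=O(H)$. Each statistic is i.i.d. across episodes, whatever the policies. By Lemma C.1, after $t$ episodes all empirical means are within
$$e_t=4\sqrt{\ln(2N_0t)/(2t)}$$
of their expectations, with probability at least $1-1/t$. We call this the *good event*.

For $t=1,2,4,\dots$, phase $t$ consists of episodes $t+1,\dots,2t$. Failure of the good event adds at most $H$ to the expected regret of the phase. Summing over phases shows that a class is easy if, on the good event, phase $t$ has expected regret $O(te_t+H\sqrt t)$.

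### B.2 Proof of Theorem 4.2

**Construction.** Let $J=8K$. A kernel is specified by tables $v_1,\dots,v_m\in\{\pm1\}^J$ and keys $\kappa_1,\dots,\kappa_m$, and all choices are allowed. The first action selects one of two branches.

- *Dig.* The next $H-4$ actions spell an index $i\in[m]$ along a known binary tree. They lead to the state "dig $i$" in layer $H-2$.
- *Play.* A fixed path leads to a uniform *context* $(i,j)\in[m]\times[J]$ in layer $H-3$. There, action $a$ leads to the state $(i,\mathrm{Enc}_{\kappa_i}(a\,v_i(j)))$.

Let list $i$ consist of the sign $+1$ followed by all entries of $v_1,\dots,v_{i-1}$. For each $i$, every message contains a fresh encryption under $\kappa_i$ of each entry of list $i$. At "dig $i$", the message also *delivers* the table $v_i$ with probability $m^{-p}$. Choose $\Xi$ so that two positions coincide within $K$ episodes with probability at most $1/(8m)$.

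**A fixed loss.** Let $\bar g_i$ be the uniform average of $g(i,\cdot)$, which is known. An encryption of a uniform sign is uniform, so
$$\mathbb E\,g(i,\mathrm{Enc}_{\kappa_i}(w))=\bar g_i+w\rho_i$$
for some $\rho_i$ with $|\rho_i|\le3/2$.

Values depend on the kernel only through $\theta(i,j)=v_i(j)\rho_i$: action $a$ at context $(i,j)$ adds $a\theta(i,j)$ to a known quantity. The optimal policy for an estimate $\hat\theta$ thus has gap at most twice the average of $|\hat\theta-\theta|$.

Apply $g(i,\cdot)$ to the encryptions of list $i$. On the good event, this estimates $w\rho_i$ to within $e_t$ for each entry $w$. Write $\hat\rho_i$ for the estimate from the first entry. Let $i^\circ$ be the largest index with $|\hat\rho_{i^\circ}|>2e_t$.

Then $|\rho_{i^\circ}|>e_t$, so the signs of the estimates reveal all of $v_1,\dots,v_{i^\circ-1}$. Every later index has $|\rho_i|\le3e_t$. Set $\hat\theta(i,j)=v_i(j)\hat\rho_i$ for the known tables, and $\hat\theta=0$ otherwise. The resulting gap is at most
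$$6e_t+\frac3m\,\mathbf 1\{v_{i^\circ}\text{ has not been delivered}\}.\tag{3}$$
If no such $i^\circ$ exists, the second term is absent and the learner does not dig.

For $p=1$, the learner does not dig in phases with $t<m^2$, where $3/m\le3/\sqrt t$. In later phases it first digs for $v_{i^\circ}$, until the table is delivered or the phase ends. This takes at most $m\le\sqrt t$ episodes in expectation. The regret of the phase is $O(te_t+H\sqrt t)$, so the class is easy.

For $p=2$, take $t=\widetilde O(H/\varepsilon^2)$ with $6e_t+H/t\le\varepsilon/2$. If $3/m>\varepsilon/2$, also dig for $v_{i^\circ}$ in $\lceil m^2\ln(6/\varepsilon)\rceil=\widetilde O(\varepsilon^{-2})$ episodes. Delivery then fails with probability at most $\varepsilon/6$. In both cases, (3) gives an expected gap of at most $\varepsilon$.

**The adversary.** Draw all tables and keys uniformly. Split the episodes into $m$ blocks of length $B=m^{p+1}$. In block $i$, choosing to dig costs $1$, and so does any state $(i,x)$ with $\mathrm{Dec}_{\kappa_i}(x)=-1$. All other losses are zero.

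The policy that plays, and takes $v_i(j)$ at every context $(i,j)$, has zero loss. The average regret $\mathcal R$ thus equals the learner's expected loss. If $Y$ is the number of digs, then $\mathcal R\ge\mathbb EY$.

Draw in advance all contexts, positions, delivery coins and pad strings, together with the learner's randomness. Fix an episode $k$ in block $i$. Let $U_k$ be the event that $v_i$ has not been delivered before episode $k$. Let $D_k$ be the event that all positions are distinct and that the context drawn for episode $k$ is a pair $(i,j)$ not drawn earlier. That context is independent of the past, so
$$\mathbb P(U_k\cap D_k)\ge\frac{1-K/J}{m}\,\mathbb P(U_k)-\frac1{8m}\ge\frac{\mathbb P(U_k)-1/4}{m}.$$

Condition on advance draws for which $D_k$ holds. Consider the following map on tables and keys. It flips $v_i(j)$, and for each $i'>i$ it flips $\kappa_{i'}$ at the positions used to encrypt $v_i(j)$. This is an involution that preserves the uniform distribution.

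The encryptions in the messages are unchanged. Earlier outcomes are unchanged, because the context is new and the positions are distinct. The losses revealed so far are unchanged, because they involve only $\kappa_1,\dots,\kappa_i$.

On $U_k$, the two paired runs therefore coincide up to and including the action at the context in episode $k$. In particular, the map preserves $U_k$. If the learner digs in episode $k$, it loses $1$ in both runs. If it plays, it loses $1$ in exactly one of them. Its expected loss in episode $k$ is thus at least $\frac12\mathbb P(U_k\cap D_k)$.

The expected number of tables ever delivered is at most $m^{-p}\,\mathbb EY$. Summing over episodes gives
$$\mathcal R\ge\frac{B}{2m}\Big(\frac{3m}4-m^{-p}\,\mathbb EY\Big)=\frac{3B}8-\frac{\mathbb EY}2.$$
Together with $\mathcal R\ge\mathbb EY$, this gives $\mathcal R\ge B/4=\frac14K^{(p+1)/(p+2)}$. ∎

### B.3 Proof of Theorem 4.3(a)

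**Construction.** Let $N=2^{H-4}$. A kernel is specified by a matrix $v\in\{\pm1\}^{N\times N}$. The first $H-4$ actions spell a *door* $u\in[N]$. The next state is $(u,j)$ with $j$ uniform in $[N]$. There, action $a$ leads to $(u,a\,v(u,j))$ in layer $H-2$. The message contains the row $v(u,\cdot)$, a fresh uniform index $j'$, and the column $v(\cdot,j')$.

**A fixed loss.** Let $f(u)$ be the known loss of the path to door $u$. The optimal value through that door is
$$f(u)+\frac1N\sum_{j}\min_a\big[c((u,j),a)+g(u,a\,v(u,j))\big].$$
Each column gives, for all $N$ doors at once, an unbiased sample in $[0,4]$ of the average.

In phase $t$, the learner uses the empirically best door. The first episode reveals its row, and afterwards the learner acts optimally behind it. On the good event, the regret of the phase is at most $H+2te_t$. So the class is easy.

**The adversary.** Draw $v$ uniformly. In episode $k$, the state $(u,y)$ of layer $H-2$ costs $1$ if $y=-1$ or if door $u$ was used in an earlier episode. All other losses are zero. These losses reveal nothing new about $v$.

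A used door costs the learner $1$. At an unused door, $j$ is an unseen column with probability at least $1-K/N\ge7/8$. In that case $v(u,j)$ is uniform given the history. The learner therefore loses at least $7/16$ per episode in expectation.

The fixed policy that picks a uniform door and plays $v(u,j)$ loses at most $K/N\le1/8$ per episode. Hence $\mathcal R_K\ge5K/16\ge K/4$. ∎

**Reward-free exploration.** Suppose that a learner explores this class for $N/8$ episodes without seeing a loss. It then receives a loss that charges $1$ to every state of layer $H-2$ except $(u^\circ,+1)$, where $u^\circ$ is a uniform door. The optimal value is zero. The door $u^\circ$ is unused with probability at least $7/8$, and at least $7/8$ of the columns are unseen. The expected gap of the output policy is therefore at least $\frac12(7/8)^2>3/8$. This proves the claim in Remark 4.2.

### B.4 Proof of Theorem 4.3(b)

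**Construction.** Let $N=2^{H-3}$ and $q=\lfloor\sqrt N/4\rfloor$, so that $K\le q$. The first $H-3$ actions spell a door $u\in\{\pm1\}^{H-3}$. Fix a public door $u_0$. A kernel is specified by keys $\kappa_1,\dots,\kappa_q$ and by distinct doors $u_1,\dots,u_q$, all different from $u_0$. Door $u_j$ has *level* $j$, and all other doors have level $0$.

Let $\nu_j$ be the law of a vector of $q$ independent encryptions. Its coordinate $i$ is $\mathrm{Enc}_{\kappa_i}(+1)$ if $i\le j$, and $\mathrm{Enc}_{\kappa_i}(-1)$ otherwise. A door of level $j$ leads to a state drawn from $\nu_j$ in layer $H-2$. This state does not record the door. Every message contains:

- one sample from each of $\nu_0,\dots,\nu_q$;
- for each $1\le i\le j\le q$ and each sign $w$ in the spelling of $u_i$, one sample, drawn from $\nu_j$ if $w=+1$ and from $\nu_{i-1}$ if $w=-1$.

Choose $\Xi$ so that two positions coincide within $q$ episodes with probability at most $1/8$.

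**A fixed loss in $\mathcal L$.** A door of level $j$ has value $\mu_j=\mathbb E_{\nu_j}g$. Apply $g$ to all samples in the messages. In phase $t$, let $j$ minimize the empirical mean $\hat\mu_j$. Let $i\le j$ be the smallest index with $\hat\mu_i\le\hat\mu_j+4e_t$. On the good event, door $u_i$ has gap at most $6e_t$.

If $i=0$, this door is public. Otherwise $\hat\mu_{i-1}>\hat\mu_j+4e_t$. The empirical mean for a sign $w$ of $u_i$ is within $2e_t$ of $\hat\mu_j$ if $w=+1$, and within $2e_t$ of $\hat\mu_{i-1}$ if $w=-1$. The learner can therefore read off $u_i$ and use it throughout the phase. So the class is easy for $\mathcal L$.

**The adversary.** Draw the keys and the secret doors uniformly. In episode $k$, a state $x$ of layer $H-2$ costs $\mathbf 1\{\mathrm{Dec}_{\kappa_k}(x_k)=-1\}$. A door has zero loss in episode $k$ if its level is at least $k$, and loss $1$ otherwise. Call episode $k$ a *hit* if the learner picks a door of level at least $k$. The comparator $u_q$ has zero loss throughout.

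Consider an auxiliary process in which the door chosen in episode $k$ is treated as having level $0$ unless it is one of $u_1,\dots,u_{k-1}$. It agrees with the real process up to the choice of door in the first hit.

Condition on the positions and suppose that they are distinct. Before episode $k$ of the auxiliary process, the learner has seen only the keys $\kappa_1,\dots,\kappa_{k-1}$. In every sample, the signs in coordinates $k,\dots,q$ are masked by fresh key bits, so they are independent and uniform.

The plaintexts in coordinates below $k$ are determined by $u_1,\dots,u_{k-1}$ and the learner's own choices. Indeed, for $k\le i\le j$, both $\nu_{i-1}$ and $\nu_j$ encrypt $+1$ in those coordinates. Given $u_1,\dots,u_{k-1}$, the history is thus independent of $u_k,\dots,u_q$.

Episode $k$ is therefore a hit with probability at most $q/(N-q)$. The probability of any hit or any coinciding positions is at most $q^2/(N-q)+1/8\le1/4$. Without a hit, the learner loses $K$. Hence $\mathcal R_K\ge3K/4\ge K/2$. ∎

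## C Auxiliary Lemmas

**Lemma C.1 (Hoeffding, 1963).** Let $Y_1,\dots,Y_t$ be i.i.d. with values in $[0,r]$. For every $x>0$,
$$\mathbb P\Big(\Big|\frac1t\sum_{j=1}^tY_j-\mathbb EY_1\Big|>x\Big)\le2\exp(-2tx^2/r^2).$$
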